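# Choosing the bandwidth for mixed synchronous and asynchronous longitudinal covariates: an arcsine law and honest adaptive confidence sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Regression on a covariate that is never measured together with the response relies on smoothing over time. We ask whether the data can tell how much smoothing is safe. The kernel-smoothed cross-validation of Sun, Cao, Chen and Fine cannot. On search ranges like theirs, its choice is a random multiple of the smallest candidate, with a limit law that depends only on the kernel; the uniform kernel gives the arcsine law. The question nevertheless has a positive answer. From two visits of each type per subject we construct a confidence set with finite-sample coverage for all bounded processes and all continuous visit distributions. Neither smoothness nor orthogonality of the two groups of covariates is assumed. For every pair of Hölder exponents in $[0,1]^2$, its expected diameter has the smallest order that would be possible if the exponents were known. With one visit of each type, no interval with the same coverage shrinks at all.

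## 1 Introduction

In nonparametric regression, a confidence interval for the value of a function at a point cannot adapt to unknown smoothness. Low (1997) showed that an interval that is honest over a rough class, meaning that it has the nominal coverage throughout the class, must remain long at smooth functions. Even point estimators lose a logarithmic factor when they adapt (Lepski, 1990). Regression on an asynchronous covariate looks like a problem of this kind, since the coefficients depend on a cross-covariance function at lag zero, a lag that is never observed. In practice the bandwidth is still chosen from the data. What does the current rule choose? Can the data certify that a bandwidth is small enough? If so, what is lost by not knowing the smoothness?

Cao, Zeng and Fine (2015) introduced kernel weighting for sparse asynchronous data and obtained rates up to $n^{-2/5}$ for twice differentiable covariances. Sun, Cao, Chen and Fine (2023) studied the mixed design, in which one group of covariates is recorded with the response and another is not. They showed that the coefficient of the first group is root-$n$ estimable when the groups are uncorrelated, and they proposed a kernel-smoothed cross-validation for the bandwidth. Liu, Sun and Cao (2023) use the same device for varying coefficients. The limit theorems in these papers concern deterministic bandwidths. Chang, Li and Li (2023) reach the root-$n$ rate by calibrating the missing covariate values with a functional principal component model. All of these methods rely on smoothness or structure assumed in advance.

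In this paper we first derive the limit law of the cross-validated bandwidth and show that it carries no information about the processes. We then show that the barrier of Low (1997) is absent once visits are repeated. A narrow peak of the cross-covariance at lag zero requires both processes to have rough components. The roughness of each process is visible in its own repeated measurements, where there is no misalignment. We turn this observation into an honest confidence set, and we prove matching lower bounds that include all logarithmic factors.

Several ingredients have precedents. Golovkine, Klutchnikoff and Patilea (2021) learn the regularity of functional data from increments in order to tune point estimators. They assume an approximate power law for the increments and a growing number of visits, and we need neither. Adaptive confidence statements are known under self-similarity (Giné and Nickl, 2010) and under shape constraints (Cai, Low and Xia, 2013), whereas we impose no restriction of that kind. Our estimator combines the telescoping sum of multilevel Monte Carlo (Giles, 2008) with products of nonsynchronous increments, as used for diffusions by Hayashi and Yoshida (2005). Sample splitting for honest sets appears in Robins and van der Vaart (2006).

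Section 2 treats cross-validation. Section 3 constructs the confidence set and establishes its optimality. Section 4 contains concluding remarks, and the proofs are in the Appendix.

## 2 Bandwidth selection by cross-validation

### 2.1 The model

For $t\in[0,1]$, let
$$Y(t)=\alpha+X(t)^T\beta+Z(t)^T\gamma+\epsilon(t),\qquad X(t)\in\mathbb R^p,\quad Z(t)\in\mathbb R^q .$$
Write $\theta=(\alpha,\beta^T,\gamma^T)^T\in\mathbb R^d$, $W(t,s)=\{1,X(t)^T,Z(s)^T\}^T$ and $W(t)=W(t,t)$. There are $n$ independent and identically distributed subjects. For subject $i$ we observe $(X_i,Y_i)$ at times $T_{i1},\dots,T_{iM}$ and $Z_i$ at times $S_{i1},\dots,S_{iL}$. Fix $\kappa\in(0,1/4]$.

(A1) Every coordinate of $X,Y,Z$ is bounded by $1$ in absolute value, and the finite-dimensional distributions depend measurably on the times. For every $t$, $E\{W(t)\epsilon(t)\}=0$ and $E\{W(t)W(t)^T\}\succeq\kappa I$.

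(A2) The visit times are independent draws from an unknown continuous distribution $F$, and are independent of the processes.

Let $\mathcal P$ be the class of laws satisfying (A1) and (A2). The model is marginal in the sense of Pepe and Anderson (1994): $\epsilon(t)$ may be correlated with covariates at other times. The processes may jump, and the response may contain independent noise at each visit.

### 2.2 An arcsine law

Let $K_h(u)=K(u/h)/h$. The simultaneous estimator $\hat\theta(h)$ of Sun et al. (2023) minimizes
$$\sum_{i,j,l}K_h(T_{ij}-S_{il})\{Y_i(T_{ij})-W_i(T_{ij},S_{il})^T\theta\}^2 .$$
Divide the subjects into a fixed number $D\ge2$ of folds of asymptotically equal size, and let $\hat\theta^{(-k)}(h)$ omit fold $k$. Their criterion is
$$\mathrm{CV}(h)=\frac1D\sum_{k=1}^D\frac{\sum_{i\in\text{fold }k}\sum_{j,l}K_h(T_{ij}-S_{il})\{Y_i(T_{ij})-W_i(T_{ij},S_{il})^T\hat\theta^{(-k)}(h)\}^2}{\sum_{i\in\text{fold }k}\sum_{j,l}K_h(T_{ij}-S_{il})}.$$
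Let $\hat h$ minimize it, to within $1/n$, over a range $[h_0,h_1]$. When $F$ has density $f$, put $\eta=\int f^2$, $\langle g\rangle=\eta^{-1}\int E\{g(t)\}f(t)^2dt$ and $\sigma^2=\langle\epsilon^2\rangle$. The next three conditions are used only for Theorem 1.

(A3) $K(u)=\int(2r)^{-1}1\{|u|\le r\}\,Q(dr)$ for a probability measure $Q$ on $(0,1]$ with $\int r^{-1}Q(dr)<\infty$.

(A4) The density $f$ has bounded variation, and $E\|Z(t)-Z(s)\|^2\le C|t-s|^{2b}$ for some $b\in(0,1]$. Moreover $\langle(\epsilon^2-\sigma^2)^2\rangle>0$ and $\langle WW^T\epsilon^2\rangle$ is positive definite.

(A5) $nh_0\to\infty$, $h_1/h_0\to\infty$ and $nh_0h_1^{2b}\to0$.

The uniform kernel has $Q=\delta_1$, and the Epanechnikov kernel has $Q(dr)=3r^2dr$. For a standard Brownian motion $B$, define
$$G_K(y)=\int B(y/r)\,Q(dr),\qquad 0\le y\le1 .$$

**Theorem 1.** *Under (A1)–(A5), $G_K$ almost surely has a unique minimizer $y_K\in(0,1]$, and $h_0/\hat h\to y_K$ in distribution. For the uniform kernel,*
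$$P(\hat h>xh_0)\to\frac2\pi\arcsin(x^{-1/2}),\qquad x\ge1 .$$
*Furthermore, $(nh_0)^{1/2}\{\hat\theta(\hat h)-\theta\}$ converges in distribution to a vector whose coordinates are almost surely nonzero. These conclusions persist if boundedness is relaxed to uniformly bounded eighth moments, and if $(M,L)$ is random, independent of the times and processes, with $E(ML)^4<\infty$.*

The reason is that changing $h$ also changes the pairs on which predictions are scored. The criterion therefore selects the window in which the squared errors happen to be smallest.

The simulation of Sun et al. (2023) has $b=1/2$, $h_0=n^{-0.8}$ and $h_1=n^{-0.6}$, so the theorem applies. The cross-validated estimator then has error of exact order $n^{-1/10}$, while the fixed choice $h_1$ gives $n^{-1/5}$. The proof yields the same limit for $\hat h$ with any training estimator, including a two-step one, whose error is $o_p\{(nh_0)^{-1/4}\}$ uniformly in $h$.

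## 3 Estimation and inference without smoothness assumptions

### 3.1 A multilevel estimator

Suppose $M,L\ge2$. Only the first two visits of each type are used. Let $m$ be the largest power of two with $2m\le n$, and let $N=4m$. Take $m$ subjects as a *pilot sample* and another $m$ as the *main sample*. Let $\tau=(\tau_1<\dots<\tau_N)$ be the pooled visit times of the main sample, and define
$$A_\tau=\frac1N\sum_{t\in\tau}E\{W(t)W(t)^T\},\qquad u_\tau=\frac1N\sum_{t\in\tau}E\{W(t)Y(t)\},$$
where the expectations are taken at fixed $t$. By (A1), $A_\tau\theta=u_\tau$ and $A_\tau\succeq\kappa I$ for every $\tau$.

Call an entry of $(A_\tau,u_\tau)$ *synchronous* if its two factors are observed together, the constant $1$ being always observed. We estimate such an entry by the main-sample mean of the product at the first visit. Each remaining entry has the form
$$\psi=\frac1N\sum_{t\in\tau}E\{V(t)Z(t)\},$$
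where $V$ is one coordinate of $(X,Y)$ and, with a slight abuse of notation, $Z$ is one coordinate of the asynchronous covariate.

At level $j$, cut $\tau$ into $2^j$ consecutive blocks of equal size. Let $\Phi_j(t,s)$ equal $2^j$ if $t$ and $s$ share a block, and $0$ otherwise. This is a kernel with bandwidth $2^{-j}$ on the rank scale. Put $H_j=\Phi_{j+1}-\Phi_j$, $\Delta V=V(T_1)-V(T_2)$ and $\Delta Z=Z(S_1)-Z(S_2)$. Our estimator $\hat\psi$ is the main-sample mean of
$$\xi=V(T_1)Z(S_1)+\Delta V\,\Delta Z\sum_{j=0}^{J-1}H_j(T_1,S_1)\sum_{k,l=0}^j\pi_{jk}\pi'_{jl}\,\Phi_k(T_1,T_2)\,\Phi_l(S_1,S_2),\tag{1}$$
where $(\pi_{jk})_{k\le j}$ and $(\pi'_{jl})_{l\le j}$ are probability vectors. Up to a correction for sampling without replacement, $\xi$ has the same mean as the ordinary kernel term $\Phi_J(T_1,S_1)V(T_1)Z(S_1)$. The second visits act as control variates.

### 3.2 Bandwidth selection

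The level $J$ and the weights come from the pilot sample. For confidence level $1-\delta$, put
$$\delta_0=\frac{\delta}{d(d+1)},\qquad\lambda=8\log\frac{24m}{\delta_0},\qquad J_0=\lfloor\log_2(m/\lambda)\rfloor .$$
Rank the $N$ pilot times together. For $0\le k\le J_0$, let
$$\hat\mu_k=\frac{2^k}{m}\sum_{i\in\text{pilot}}(\Delta V_i)^4\,1\{|\mathrm{rank}(T_{i1})-\mathrm{rank}(T_{i2})|\le10N2^{-k}\},$$
$$\hat v_k=n^{-2}+\min\Big\{4,\max_{k\le l\le J_0}(2\hat\mu_l)^{1/2}\Big\},\qquad\hat\Lambda_j=\sum_{k=0}^j\frac1{2^k\hat v_k},\qquad\pi_{jk}=\frac1{2^k\hat v_k\hat\Lambda_j}.$$
Define $\hat v_k'$, $\hat\Lambda'_j$ and $\pi'_{jl}$ in the same way from $\Delta Z$ and $(S_1,S_2)$. Choose $J\in\{0,\dots,J_0\}$ to minimize
$$\hat\rho(J)=\Big(\frac{1+\hat\Omega_J}m\Big)^{1/2}+(\hat v_J\hat v'_J)^{1/2}+\frac{2^J\lambda}m,\qquad\hat\Omega_J=\sum_{j<J}\frac{2^j}{\hat\Lambda_j\hat\Lambda'_j},\tag{2}$$
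and let $\hat\rho$ be the minimum. The three terms bound the sampling error, the smoothing bias, and the effect of rough paths too rare to appear in the pilot. Unlike cross-validation, (2) never pairs a value of $V$ with a value of $Z$.

### 3.3 An honest adaptive confidence set

Give each asynchronous entry the interval $\hat\psi\pm120\hat\rho/\delta_0$. Give each synchronous entry the interval of radius $3/(\delta_0m^{1/2})$ around its estimate. If $m<\lambda$, let all intervals be $\mathbb R$. Define
$$\mathcal C_n=\{A^{-1}u:\ A=A^T\succeq\kappa I,\ \|u\|_\infty\le1,\ \text{each entry of }(A,u)\text{ lies in its interval}\}.$$

To describe the size of $\mathcal C_n$, fix $C_0>0$ and $f_0\in(0,1]$. For $a,b\in[0,1]$, let $\mathcal P(a,b)$ consist of the laws in $\mathcal P$ that satisfy the following condition.

(A6) $F$ has a density bounded below by $f_0$. Each coordinate $V$ of $(X,Y)$ has $\|V(t)-V(s)\|_{L^4}\le C_0|t-s|^a$. Each coordinate of $Z$ satisfies the same bound with exponent $b$.

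Let $\nu=1-(2a-1)_+-(2b-1)_+$, and let $\iota\in\{0,1,2\}$ count how many of $a,b$ equal $1/2$. For $n\ge3$, set
$$r_n(a,b)=\begin{cases}(n\log^\iota n)^{-(a+b)/(2a+2b+\nu)},&\nu>0,\\ (\log n/n)^{1/2},&\nu=0,\ \iota=0,\\ (\log\log n/n)^{1/2},&\nu=0,\ \iota=1,\\ n^{-1/2},&\nu<0,\text{ that is, }a+b>3/2.\end{cases}$$

**Theorem 2.** *Let $M,L\ge2$.*

*(i) For every $n\ge2$ and every $P\in\mathcal P$, $P(\theta\in\mathcal C_n)\ge1-\delta$.*

*(ii) For every $(a,b)\in[0,1]^2$ there is a constant $C$ such that, for all $n\ge3$,*
$$\sup_{P\in\mathcal P(a,b)}E\{\mathrm{diam}(\mathcal C_n)\}\le C\,r_n(a,b).$$

The construction does not involve $a,b,C_0$ or $f_0$. Some special cases follow, where "Lipschitz" is meant in $L^4$.

| $(X,Y)$ | $Z$ | $(a,b)$ | $r_n(a,b)$ |
|---|---|---|---|
| Lipschitz | Lipschitz | $(1,1)$ | $n^{-1/2}$ |
| diffusive | Lipschitz | $(1/2,1)$ | $(\log\log n/n)^{1/2}$ |
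| arbitrary | Lipschitz | $(0,1)$ | $(\log n/n)^{1/2}$ |
| diffusive | diffusive | $(1/2,1/2)$ | $(n\log^2n)^{-1/3}$ |

In the first three rows, a set that assumes no smoothness is of smaller order than the $n^{-2/5}$ that kernel weighting attains by assuming it.

The data analysis of Sun et al. (2023) has baseline synchronous covariates, which are assumed to be uncorrelated with $Z$. If that assumption is true, $\mathcal C_n$ recovers their root-$n$ rate for $\beta$, however rough $Y$ and $Z$ are. If it is false, coverage is unaffected.

**Corollary 1.** *Let $M,L\ge2$ and $P\in\mathcal P$. Suppose that $X$ is constant in time and uncorrelated with $Z(t)$ for every $t$. With probability at least $1-\delta$, every $(\alpha',\beta',\gamma')\in\mathcal C_n$ satisfies $\|\beta'-\beta\|\le Cn^{-1/2}$, where $C$ depends only on $d,\kappa,\delta$.*

### 3.4 Lower bounds

Let $\mathcal P_0(a,b)$ consist of the laws in $\mathcal P(a,b)$ under which $X$ and $Z$ are independent processes with mean zero.

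**Theorem 3.** *Fix $M,L\ge1$, $\delta<1/2$ and $(a,b)\in[0,1]^2$. Let $I_n$ be a confidence interval for one coordinate of $\beta$ or $\gamma$. There is a constant $c>0$, not depending on $I_n$, such that the following statements hold for all large $n$.*

*(i) If $I_n$ has coverage at least $1-\delta$ on $\mathcal P(a,b)$, then $\sup_{\mathcal P_0(a,b)}E|I_n|\ge c\,r_n(a,b)$.*

*(ii) If $I_n$ has coverage at least $1-\delta$ on $\mathcal P$, then*
$$\sup_{\mathcal P_0(a,b)}E|I_n|\ge c\,r_n(a1\{M\ge2\},\,b1\{L\ge2\}).$$

By part (i), knowing $(a,b)$ and using any fixed number of additional visits can improve the rate in Theorem 2 by a constant factor only. The bound holds even when length is measured only at laws with independent covariates. So when orthogonality is true but not assumed, root-$n$ intervals for $\beta$ exist on these classes exactly when $a+b>3/2$.

Part (ii) shows that the second visit is needed. The smoothness of a process observed once cannot be exploited by an honest interval. If $M=L=1$, the lower bound is a positive constant.

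## 4 Concluding remarks

With mixed synchronous and asynchronous covariates, the information needed to choose a bandwidth lies in the repeated measurements of each process. Two visits of each type are necessary and sufficient for inference that is valid without smoothness and adapts over all of $[0,1]^2$ with no loss in rate.

The constants in Section 3 come from Markov's inequality and are conservative. Practical use would need a sharper calibration, and we report no numerical study. The two types of visit are assumed to share one distribution, and informative visit times are excluded. The lower bounds concern the marginal model (A1). They need not hold if $\epsilon(t)$ is also assumed uncorrelated with $Z(s)$ for $s\ne t$, since $Z(s)$ can then serve as an instrument.

## Appendix A. Proofs of main results

Throughout, $C$ denotes a constant that does not depend on $n$.

### A.1 Proof of Theorem 1

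We work under the relaxed conditions. For a pair of visits, let $e=Y(T)-W(T,S)^T\theta$. If $g$ is a polynomial of degree at most four in $(W(T,S),e)$, let $\langle g\rangle$ refer to the same polynomial in $(W(t),\epsilon(t))$. Replacing $Z(s)$ by $Z(t)$ changes the mean of $g$ by $O(|t-s|^b)$, by the Cauchy–Schwarz inequality. Also $\int|f(t+u)-f(t)|dt=O(|u|)$, with $f$ extended by zero. Hence
$$E[g\,1\{|T-S|\le h\}]=2h\eta\{\langle g\rangle+O(h^b)\}.\tag{A.1}$$

Fix a fold, of size $n_k$, and a polynomial $g$ of degree at most two. With $\bar\eta=\eta E(ML)$, put
$$\varphi_x=(2\bar\eta h_0)^{-1/2}\sum_{j,l}g_{jl}1\{|T_j-S_l|\le h_0x\},\qquad U_n(x)=n_k^{-1/2}\sum_i(\varphi_{x,i}-E\varphi_x).$$
Two distinct pairs of one subject both have lag $O(h_0)$ with probability $O(h_0^2)$. By (A.1), the covariance between the processes for $g$ and $g'$ therefore tends to $\langle gg'\rangle(x\wedge x')$.

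We have $E(\varphi_x-\varphi_{x'})^2\le C|x-x'|$ for all $x,x'$, and the same holds with $g$ replaced by its positive or negative part. Those two families are monotone in $x$. Thus $\{\varphi_x:x\le x_0\}$ is covered by $O\{(1+x_0/\varepsilon^2)^2\}$ brackets of $L^2$ size $\varepsilon$. Its envelope has second moment $O(x_0)$ and, for fixed $x_0$, fourth moment $O(1/h_0)=o(n)$, which gives the Lindeberg condition.

These are the hypotheses of the bracketing central limit theorem for classes changing with $n$ (van der Vaart, 1998, Theorem 19.28). So $U_n$ converges to a Brownian motion on bounded intervals. Since the expected supremum of an empirical process is at most a constant times its bracketing integral (ibid., Corollary 19.35), we also have $E\sup_{x\le x_0}|U_n(x)|\le Cx_0^{1/2}$ for all $x_0>0$.

Let $B_n(y)=yU_n(1/y)$ and $B_n(0)=0$. Summing the last bound over dyadic ranges of $x$ gives
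$$E\sup_{y\le y_0}|B_n(y)|\le Cy_0^{1/2}.\tag{A.2}$$
By time inversion and (A.2), $B_n$ also converges to a Brownian motion on bounded intervals.

Write $\mathbb S^k_hg=(n_k\bar\eta)^{-1}\sum_{i\in\text{fold }k}\sum_{j,l}K_h(T_{ij}-S_{il})g_{ijl}$. By (A3), (A.1) and (A5), uniformly for $y\in[h_0/h_1,1]$,
$$(2n_k\bar\eta h_0)^{1/2}(\mathbb S^k_{h_0/y}g-\langle g\rangle)=\int B_n(y/r)Q(dr)+o(1).$$
By (A.2), the part of the integral with $r<r_0$ has expected supremum at most $C\int_{(0,r_0)}r^{-1/2}Q(dr)$, which vanishes as $r_0\to0$. So the integral converges weakly in $\ell^\infty[0,1]$ to $\langle g^2\rangle^{1/2}G_K$. The convergence is joint over finitely many $g$, with independent limits for different folds.

Put $\varepsilon_n=(nh_0)^{-1/2}$. Since $\langle W\epsilon\rangle=0$ and $\langle WW^T\rangle\succeq\kappa I$, both $\mathbb S_h^k(We)$ and $\hat\theta^{(-k)}(h)-\theta$ are $O_p(\varepsilon_n)$ uniformly in $h$. Expanding the square in the criterion gives, uniformly in $h$,
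$$\mathrm{CV}(h)-\sigma^2=\frac1D\sum_k\mathbb S_h^k(e^2-\sigma^2)+o_p(\varepsilon_n),$$
and similarly
$$\hat\theta(h)-\theta=\langle WW^T\rangle^{-1}\frac1D\sum_k\mathbb S_h^k(We)+o_p(\varepsilon_n).$$
Divide by $\varepsilon_n$ and index by $y=h_0/h$. The first process converges to a positive multiple of $G_K$. Jointly, each coordinate of the second converges to $c_1G_K+c_2G_K'$, where $G_K'$ is an independent copy of $G_K$ and $(c_1,c_2)\ne0$ by (A4).

The variance of $G_K(y)$ is a positive multiple of $y$, so all increments of $G_K$ are nondegenerate. A continuous Gaussian process on $[0,1]$ with nondegenerate increments almost surely has a unique minimizer (Kim and Pollard, 1990, Lemma 2.6). The Gaussian sequence $2^{j/2}G_K(2^{-j})$ is stationary, and its correlations tend to zero by (A3). It is therefore ergodic and almost surely takes a negative value. Hence $G_K(y_K)<0$ and $y_K>0$.

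The argmin continuous mapping theorem now gives $h_0/\hat h\to y_K$. It also gives the coordinate limits $c_1G_K(y_K)+c_2G'_K(y_K)$, which are almost surely nonzero. For the uniform kernel, $y_K$ is the time of the minimum of $B$ on $[0,1]$, which has Lévy's arcsine law. ∎

### A.2 Proof of Theorem 2(i)

We may assume $m\ge\lambda$, and we note that $\lambda>25$. It suffices to show that each interval misses its entry with probability at most $\delta_0$. We use Chernoff's bounds: a sum of independent $[0,1]$-valued variables with total mean $\mu$ is at most $\mu/2$ with probability at most $e^{-\mu/8}$, and at least $2\mu$ with probability at most $e^{-\mu/3}$.

*Step 1: sampling without replacement.* Given $\tau$, the main-sample times are allotted to subjects and visits by a uniform permutation. For any function $g_i$ of $\tau$ and the data of subject $i$, of the same form for all $i$, we claim that
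$$\mathrm{Var}\Big(m^{-1}\sum_ig_i\,\Big|\,\tau\Big)\le9m^{-1}E(g_1^2\mid\tau).\tag{A.3}$$
Let $\bar g$ be the conditional mean of $g_1$ given $\tau$ and the subject's four times, centered given $\tau$. Draw two independent 4-tuples of distinct points of $\tau$. Conditionally on either tuple, they overlap with the same probability $p_0\le16/N=4/m$. Thus
$$0=(1-p_0)\mathrm{Cov}(g_1,g_2\mid\tau)+E(\bar g\bar g'1_{\rm overlap}\mid\tau),$$
and the last term is at most $p_0E(\bar g^2\mid\tau)$ in absolute value. The covariance is therefore at most $8m^{-1}E(g_1^2\mid\tau)$, which proves (A.3). The synchronous estimates are unbiased given $\tau$, so (A.3) and Markov's inequality settle those entries.

Let $\tilde E$ denote expectation over $\tau$ and an auxiliary subject whose four times are drawn from $\tau$ *with* replacement. These times are distinct with probability $p_1\ge1-6/N\ge1/2$, and conditionally on that event the subject has the law of an actual one. For $g\ge0$ we therefore have $Eg\le2\tilde Eg$. Conversely, $\tilde Eg\le Eg$ if $g\ge0$ involves only two visits and vanishes when they coincide.

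*Step 2: what the pilot certifies.* Let $\mathcal E$ be the event that each dyadic interval of length $2^{-J_0}$ contains between half and twice its expected number of the points $F(\tau_r)$. Let $\mathcal E'$ be the same event for the pilot. The expected number is at least $4\lambda$, so each event fails with probability at most $2me^{-\lambda/8}$. Counting dyadic intervals gives two facts for $k\le J_0$.

- On $\mathcal E$, two times with $|F(t)-F(s)|>2^{2-k}$ have at least $N2^{-k}$ points of $\tau$ between them, so $\Phi_k(t,s)=0$.
- On $\mathcal E'$, two pilot times with $|F(t)-F(s)|\le2^{2-k}$ differ in rank by at most $10N2^{-k}$.

Let $D_k=|\Delta V|1\{|F(T_1)-F(T_2)|\le2^{2-k}\}$. Choose a nonrandom $z_k\ge0$ with
$$P(D_k>z_k)\le\lambda/m\le P(D_k\ge z_k).$$
If $z_k>0$, the variable $(D_k\wedge z_k)^4/z_k^4$ lies in $[0,1]$ and has mean at least $\lambda/m$. Hence, except with probability $e^{-\lambda/8}$, the pilot mean of $(D_k\wedge z_k)^4$ is at least half its expectation. This is trivial if $z_k=0$. On $\mathcal E'$ it implies $2^kE(D_k\wedge z_k)^4\le2\hat\mu_k$. Define $z_k'$ in the same way for $Z$. All the events in this step hold together except with probability $6me^{-\lambda/8}=\delta_0/4$.

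From now on, condition on a pilot for which the pilot events hold. Then $J$, the weights and the $\hat v_k,\hat v'_k$ are constants. The first fact above and the last sentence of Step 1 give
$$\begin{aligned}\tilde E[1_{\mathcal E}\Phi_k(T_1,T_2)(\Delta V)^41\{|\Delta V|\le z_k\}]&\le\hat v_k^2,\\ \tilde E[1_{\mathcal E}\Phi_k(T_1,T_2)1\{|\Delta V|>z_k\}]&\le2^k\lambda/m.\end{aligned}\tag{A.4}$$
The cap in $\hat v_k$ is allowed because $|\Delta V|\le2$ and $\tilde E\Phi_k=1$. The same bounds hold for $Z$.

*Step 3: bias.* Let $k,l\le j$. On every level-$j$ block, $H_j(\cdot,s)$ sums to zero and $\Phi_k(\cdot,t)$ is constant. Expand $\Delta V\Delta Z$ in (1) and take $\tilde E(\cdot\mid\tau)$. A term containing $V(T_2)$ vanishes on averaging over $T_1$, and a term containing $Z(S_2)$ vanishes on averaging over $S_1$. In the remaining term, $\Phi_k$ and $\Phi_l$ average to one over $T_2$ and $S_2$. The sum over $j$ then telescopes, so
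$$\psi_J:=\tilde E(\xi\mid\tau)=\tilde E\{\Phi_J(T_1,S_1)V(T_1)Z(S_1)\mid\tau\}.$$
Since $\Phi_J$ is symmetric and averages to one in each argument,
$$\psi-\psi_J=\tfrac12\tilde E[\Phi_J(T_1,T_2)\{V(T_1)-V(T_2)\}\{Z(T_1)-Z(T_2)\}\mid\tau].$$
Split according to whether the two increments are within their thresholds $z_J,z_J'$. Hölder's inequality and (A.4) give
$$E(1_{\mathcal E}|\psi-\psi_J|)\le\tfrac12(\hat v_J\hat v_J')^{1/2}+4\cdot2^J\lambda/m.\tag{A.5}$$

Next, $|H_j|=\Phi_j$, and $\Phi_j(T_1,S_1)\Phi_k(T_1,T_2)\Phi_l(S_1,S_2)$ is a probability density with respect to $\tilde E(\cdot\mid\tau)$. Under this density, $T_1,S_1,T_2,S_2$ are successively uniform on blocks of at least $N2^{-j}$ points. A tie therefore has probability at most $6\cdot2^j/N$, and so $\tilde E(|\xi|1_{\rm tie}\mid\tau)\le\{6+24(2^J-1)\}/N$. As $|\psi_J|\le1$,
$$|E(\xi\mid\tau)-\psi_J|=\frac{|(1-p_1)\psi_J-\tilde E(\xi1_{\rm tie}\mid\tau)|}{p_1}\le\frac{12\cdot2^J}m\le\frac{2^J\lambda}m.\tag{A.6}$$

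*Step 4: sampling error.* Put
$$\zeta_{jkl}=H_j(T_1,S_1)\Phi_k(T_1,T_2)\Phi_l(S_1,S_2)\,\Delta V\Delta Z\,1\{|\Delta V|\le z_k,\ |\Delta Z|\le z'_l\},$$
and let $\xi^\circ=V(T_1)Z(S_1)+\sum\pi_{jk}\pi'_{jl}\zeta_{jkl}$. By the second line of (A.4),
$$E(1_{\mathcal E}|\xi-\xi^\circ|)\le2\sum_{j<J}8\cdot2^j\lambda/m\le16\cdot2^J\lambda/m.\tag{A.7}$$

Let $x_{jkl}=(2^{j+k+l}\hat v_k\hat v'_l)^{1/2}$. Use $\Phi_j\Phi_{j'}=2^{j\wedge j'}\Phi_{j\vee j'}$ in each of the three kernel factors. Then apply the Cauchy–Schwarz inequality under the resulting density, together with (A.4). Because $\hat v_k$ and $\hat v'_l$ are nonincreasing,
$$\begin{aligned}\tilde E(1_{\mathcal E}|\zeta_{jkl}\zeta_{j'k'l'}|)&\le2^{j\wedge j'+k\wedge k'+l\wedge l'}\hat v_{k\vee k'}\hat v'_{l\vee l'}\\&\le2^{-(|j-j'|+|k-k'|+|l-l'|)/2}x_{jkl}x_{j'k'l'}.\end{aligned}$$
Since $\sum_{i\in\mathbb Z}2^{-|i|/2}<6$, Schur's test gives
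$$\tilde E\Big\{1_{\mathcal E}\Big(\sum\pi_{jk}\pi'_{jl}\zeta_{jkl}\Big)^2\Big\}\le6^3\sum(\pi_{jk}\pi'_{jl}x_{jkl})^2=216\,\hat\Omega_J .$$
Hence $E\{1_{\mathcal E}(\xi^\circ)^2\}\le864(1+\hat\Omega_J)$.

The event $\mathcal E$ is determined by $\tau$, so we may apply (A.3) to $\xi^\circ$ on it. Adding (A.5), (A.6) and twice (A.7), we obtain
$$E(1_{\mathcal E}|\hat\psi-\psi|)\le89\Big(\frac{1+\hat\Omega_J}m\Big)^{1/2}+\tfrac12(\hat v_J\hat v'_J)^{1/2}+\frac{37\cdot2^J\lambda}m\le90\hat\rho .$$
By Markov's inequality, $\mathcal E\cap\{|\hat\psi-\psi|>120\hat\rho/\delta_0\}$ has conditional probability at most $3\delta_0/4$. Adding the $\delta_0/4$ from Step 2 completes the proof. ∎

### A.3 Proofs of Theorem 2(ii) and Corollary 1

For two admissible pairs in the definition of $\mathcal C_n$,
$$A^{-1}u-A'^{-1}u'=A^{-1}\{u-u'-(A-A')A'^{-1}u'\}.$$
So $\mathrm{diam}(\mathcal C_n)$ is at most a constant times the largest radius. It is also bounded, so it suffices to prove $E\hat\rho\le Cr_n(a,b)$ for large $n$.

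The variable $|F(T_1)-F(T_2)|$ has density at most $2$. Given that it equals $x$, we have $|T_1-T_2|\le x/f_0$, and the rank difference is $1+\mathrm{Bin}(N-2,x)$. For $x\ge40\cdot2^{-k}$, this is at most $10N2^{-k}$ with probability at most $e^{-Nx/16}$. Therefore
$$E\hat\mu_k\le C2^k\Big(\int_0^{40\cdot2^{-k}}x^{4a}dx+\int_0^\infty x^{4a}e^{-Nx/16}dx\Big)\le C2^{-4ak}.$$
It follows that $\|\hat v_k\|_{L^2}\le C2^{-2ak}$, by summing over $l\ge k$ if $a>0$ and by the cap if $a=0$.

Now $1/\hat\Lambda_j$ is the minimum of $\sum_{k\le j}\pi_k^22^k\hat v_k$ over probability vectors $\pi$. Taking $\pi_k\propto2^{(2a-1)k}$ gives
$$\|1/\hat\Lambda_j\|_{L^2}\le C\Big(\sum_{k\le j}2^{(2a-1)k}\Big)^{-1}.$$
The same holds for $Z$ with $b$ in place of $a$. By the Cauchy–Schwarz inequality, every nonrandom $J\le J_0$ satisfies
$$E\hat\rho\le C\Big[n^{-1/2}\Big\{1+\sum_{j<J}\frac{2^{\nu j}}{(j+1)^\iota}\Big\}^{1/2}+2^{-(a+b)J}+\frac{2^J\log n}n\Big].$$
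It remains to choose $J$.

- If $a=b=0$, take $J=0$.
- If $\nu>0$ and $a+b>0$, take $2^J\asymp(n\log^\iota n)^{1/(2a+2b+\nu)}$. The first two terms are of order $r_n$. The third is smaller, because $a,b<1$ and hence $2a+2b+\nu=1+\min(2a,1)+\min(2b,1)>1+a+b$.
- If $\nu=\iota=0$, then $a+b\ge1$. Take $2^J\asymp(n/\log n)^{1/2}$.
- In the remaining cases $a+b\ge3/2$. Take $2^J\asymp n^{1/3}$.

In each case $J\le J_0$ for large $n$, and the bound is $O(r_n)$. This proves Theorem 2(ii).

For Corollary 1, we may again assume $m\ge\lambda$. Since $\Delta X=0$, each entry pairing $X$ with $Z$ has $\hat v_0=n^{-2}$ and $\hat\rho\le\hat\rho(0)\le Cn^{-1/2}$. So every entry in the first $1+p$ rows of $(A,u)$ has radius $O(n^{-1/2})$. Suppose all intervals cover, and let $\theta'=A^{-1}u\in\mathcal C_n$. Then the first $1+p$ coordinates of
$$A_\tau(\theta'-\theta)=(A_\tau-A)\theta'+u-u_\tau$$
are $O(n^{-1/2})$. Subtracting $EX$ times the first coordinate from the next $p$ leaves $\mathrm{Var}(X)(\beta'-\beta)$. Finally, $\mathrm{Var}(X)\succeq\kappa I$ by (A1). ∎

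### A.4 Proof of Theorem 3

Let $F$ be uniform, and regard $[0,1]$ as a circle. Put $s=a$ if $0<a<1$, $s=1/4$ if $a=0$, and $s=5/4$ if $a=1$. For an integer $k_0\ge1$ and independent standard normal coefficients, define
$$G(t)=\zeta_0+\sum_{k\ge1}\sigma_k(\zeta_{k1}\cos2\pi kt+\zeta_{k2}\sin2\pi kt),\qquad\sigma_k^2=k^{-1-2s}+k_0^{-1-2a}1\{k_0\le k<2k_0\}.$$
Uniformly in $k_0$, the variance of $G$ is bounded and
$$E\{G(t+u)-G(t)\}^2\le C\sum_k\sigma_k^2\min(1,k^2u^2)\le C|u|^{2a}.$$
Let $g_t\in\ell^2$ be the vector that multiplies the normal coefficients in $G(t)$. Let $\Pi$ be the orthogonal projection onto the span of $g_{T_1},\dots,g_{T_M}$. Let $\ell_a(k)$ equal $1$, $\log(2k)$ or $k^{2a-1}$ according as $a<1/2$, $a=1/2$ or $a>1/2$.

**Lemma 1.** *If $\mathbf e$ is either coordinate vector of $\ell^2$ at frequency $k\ge1$, then $E\|\Pi\mathbf e\|^2\le C\sigma_k^2\ell_a(k)$, where $C$ depends only on $a$ and $M$.*

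*Proof.* Adding visits increases the left side, so assume $M\ge3$. Let $e(t)$ be the cosine or sine corresponding to $\mathbf e$. Suppose a smooth periodic function $\chi$ agrees with $e$ at the visit times. Divide its Fourier coefficients at each frequency $l\ge1$ by $\sigma_l$, to obtain a vector $\mathbf x$ with $\mathbf x^Tg_t=\chi(t)$. Then $\Pi\mathbf e=\sigma_k\Pi\mathbf x$, so
$$\|\Pi\mathbf e\|^2\le\sigma_k^2\|\chi\|_s^2,\qquad\|\chi\|_s^2:=\chi_0^2+\sum_{l\ge1}l^{1+2s}(\chi_{l1}^2+\chi_{l2}^2).$$
For $0<w\le1$ we have $l^{1+2s}\le w^{-1-2s}\{1+(wl)^4\}$. Suppose the support of $\chi$ has measure at most $Mw$ and $|\chi|+w^2|\chi''|\le\Theta$. Parseval's identity then gives
$$\|\chi\|_s^2\le C\Theta^2w^{-2s}.\tag{A.8}$$

Let $d_1\le d_2$ be the two smallest pairwise circular distances between visits, and let $x=d_1\vee k^{-1}$. Let $\phi$ be smooth, supported in $(-1/2,1/2)$, and equal to one on $[-1/4,1/4]$. Both
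$$e(t)\Big[1-\prod_j\{1-\phi(k(t-T_j))\}\Big]\qquad\text{and}\qquad\sum_je(T_j)\phi\{(t-T_j)/d_1\}$$
interpolate $e$. By (A.8), one of them has $\|\chi\|_s^2\le Cx^{-2s}$. If $a<1$, this suffices, because
$$Ex^{-2s}\le C\int_0^1(u\vee k^{-1})^{-2s}du\le C\ell_a(k).$$

Let $a=1$. We claim that some interpolant has $\|\chi\|_s^2\le Cx^{-2}d_2^{-1/2}$. If $d_2<4x$, the bound $Cx^{-5/2}$ already gives this. Otherwise, label the closest pair $T_1,T_2$. Let $\bar e$ be the chord of $e$ through them, whose slope is at most $2\pi/x$ in absolute value. The function
$$\chi(t)=\bar e(t)\phi\{(t-T_1)/d_2\}+\sum_{j\ge3}e(T_j)\phi\{(t-T_j)/d_2\}$$
interpolates $e$, and (A.8) with $w=d_2$ and $\Theta=Cd_2/x$ proves the claim. The circular distances of two distinct pairs of visits are independent and uniform. Summing over the possible pairs gives
$$E(x^{-2}d_2^{-1/2})\le C\int_0^1(u\vee k^{-1})^{-2}du\int_0^1v^{-1/2}dv\le Ck.\qquad∎$$

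*Two laws.* Define $G'$, $\sigma'_k$ and $\Pi'$ in the same way from $b$ and the times $S_l$, with the same $k_0$. Under $P_0$, let $G$ and $G'$ be independent. Under $P_1$, give each coefficient $\zeta_{kr}$ correlation $\varrho_k\in[0,1/2]$ with its counterpart in $G'$, the pairs being jointly normal and mutually independent. With independent random signs $R_1,R_2$ and a small constant $c_0\in(0,1]$, put
$$X=\frac{R_1+c_0\sin G}2,\qquad Y=\frac{R_2+c_0\sin G}2,\qquad Z=\frac{R_2+c_0\sin G'}2 .$$
Any further covariates are independent random signs, constant in time. The processes are centered and jointly stationary, so the least squares coefficient $\theta$ does not depend on $t$. Also $E(WW^T)\succeq I/4$. For small $c_0$ we thus have $P_1\in\mathcal P(a,b)$ and $P_0\in\mathcal P_0(a,b)$.

*Separation.* Let $\omega_k=\varrho_k\sigma_k\sigma'_k$, $v=c_0^2E\sin^2G$, $v'=c_0^2E\sin^2G'$ and
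$$y=c_0^2E\{\sin G(t)\sin G'(t)\}=c_0^2e^{-(\mathrm{Var}\,G+\mathrm{Var}\,G')/2}\sinh\Big(\sum_k\omega_k\Big).$$
The normal equations give
$$\beta=\frac{v(1+v')-y-y^2}{(1+v)(1+v')-y^2},\qquad\gamma=\frac{1+v+y}{(1+v)(1+v')-y^2}.$$
Under $P_0$ the same formulas hold with $y=0$. From $P_0$ to $P_1$, $\beta$ decreases and $\gamma$ increases by at least $y/4$. This is at least a constant times $\sum\omega_k$.

*Information.* Let $\Xi$ be the diagonal operator on $\ell^2$ formed from the correlations. Given the times, the canonical correlations $c_i$ between $\{G(T_j)\}$ and $\{G'(S_l)\}$ are the singular values of $\Pi\Xi\Pi'$, so they are at most $1/2$. The Kullback–Leibler divergence of $P_1$ from $P_0$ for these Gaussian vectors is
$$-\tfrac12\sum_i\log(1-c_i^2)\le\sum_ic_i^2=\mathrm{tr}(\Pi\Xi\Pi'\Xi).$$
The projections $\Pi$ and $\Pi'$ are independent. Their means commute with the action of rotations of the circle, so they are block diagonal by frequency. By Lemma 1 and the data processing inequality, the divergence for the whole sample is at most
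$$Cn\sum_k\omega_k^2\ell_a(k)\ell_b(k).\tag{A.9}$$

*Choice of the correlations.* For a set $\mathcal K$ of frequencies, let $\Gamma=\sum_{k\in\mathcal K}\{\ell_a(k)\ell_b(k)\}^{-1}$ and
$$\omega_k=\frac{c_1\,1\{k\in\mathcal K\}}{(n\Gamma)^{1/2}\ell_a(k)\ell_b(k)}.$$
Then (A.9) equals $Cc_1^2$, and $\sum\omega_k=c_1(\Gamma/n)^{1/2}$. Note that $\ell_a(k)\ell_b(k)=k^{1-\nu}\log^\iota(2k)$.

- If $\nu>0$, take $k_0=\lceil(n\log^\iota n)^{1/(2a+2b+\nu)}\rceil$ and $\mathcal K=[k_0,2k_0)$. Then $\Gamma/n\asymp r_n^2$, and $\omega_k\le Cc_1k_0^{-1-a-b}\le Cc_1\sigma_k\sigma'_k$ on $\mathcal K$.
- If $\nu\le0$, take $k_0=1$ and $\mathcal K=[1,n^{1/7}]$. Again $\Gamma/n\asymp r_n^2$, and $\omega_k\le Cc_1n^{-1/2}\le Cc_1k^{-7/2}\le Cc_1\sigma_k\sigma'_k$ on $\mathcal K$.

For small $c_1$ we therefore have $\varrho_k\le1/2$. By Pinsker's inequality, we may also make the total variation distance between the two sample laws at most $(1-2\delta)/2$. An interval with coverage $1-\delta$ under both laws then contains both parameter values with $P_0$-probability at least $(1-2\delta)/2$. These values differ by at least a constant times $r_n(a,b)$, which proves (i).

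For (ii), suppose $M=1$ and take the pair constructed for the exponents $(0,b)$. Under $P_0$, the process $G$ is stationary, independent of everything else, and observed once. Replacing it by the constant path $G(0)$ changes neither $\theta$ nor the law of the data, and the new law belongs to $\mathcal P_0(a,b)$. At this law the expected length is at least $c\,r_n(0,b)$. The same replacement applies to $G'$ when $L=1$, and to both processes when $M=L=1$. If $M,L\ge2$, part (ii) follows from part (i). ∎
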